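# Impact of arbitrary fault predictors on checkpointing: regret and information bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how to checkpoint when nothing is known about the faults or about the quality of the predictors. Checkpoints have a fixed duration $C$, and faults and predictions do not react to the scheduler. Given $K$ checkpointing strategies, each free to use its own predictor, and a bound $H$ on the uptime, we design a randomized strategy whose expected wasted time exceeds that of the best one by at most $\sqrt{CH\ln K}$. This holds on every trace, whatever the number of faults, and is optimal up to a constant factor for large $H$. If the $K$ strategies never roll back by more than $L$, we obtain $\sqrt{CH\ln K/2}+\frac13L\ln K$, and the leading constant is optimal. We deduce that a single strategy is asymptotically optimal, in expectation, for all stationary fault and prediction processes over a given finite alphabet. We also bound the gain of any predictor by the information that it carries. For Exponential faults, we determine the tradeoff between information and wasted time to within one checkpoint per fault.

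## 1 Introduction

This paper is about fault predictors of unknown quality. A job runs on a platform subject to faults, and each checkpoint takes time $C$. When faults strike every $\mu$ time units on average and cannot be predicted, Young [1] and Daly [2] recommend a period of about $\sqrt{2\mu C}$. To first order, each fault then costs $\sqrt{2\mu C}$, on top of downtime and recovery. Aupy, Robert, Vivien and Zaidouni [3] added a predictor with recall $r$ (the fraction of faults that it announces) and precision $p$ (the fraction of its announcements that come true). Their scheduler trusts each prediction with probability $q$, and the period becomes $\sqrt{2\mu C/(1-rq)}$. Their analysis needs $\mu$, $r$ and $p$ to be known and stable, and it assumes at most one event per period.

What should be done when several predictors are available, their quality is unknown, and faults follow no known law? And how much can a predictor bring at best?

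The first question has a natural formulation. We list $K$ candidate strategies, for instance one per predictor, alarm threshold and period, and we try to waste little more time than the best of them in hindsight. The excess is called the *regret*.

Trusting one candidate at random is not enough. Suppose that one candidate checkpoints only at date $H/2$, another only at date $H$, and that the fault strikes at one of these two dates. A random choice has worst-case regret about $H/4$. More generally, one fault can destroy all the work done since the previous one. The classical bound for learning with experts is therefore of order $\sqrt{\mu H\ln K}$ over a time $H$, even when faults are evenly spaced. We show that $\mu$ can be replaced by $C$, on all traces.

Our results assume that $C$ is fixed and that faults and predictions do not depend on the scheduler's actions.

(i) An explicit strategy, given a bound $H$ on the uptime, has expected regret at most $\sqrt{CH\ln K}$. When the rollbacks of the candidates are at most $L$, a refinement achieves $\sqrt{CH\ln K/2}+\frac13L\ln K$ (Theorem 1).

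(ii) The term $\sqrt{CH\ln K/2}$ is asymptotically optimal, constant included, as $H$, and then $K$ and $L/C$, grow (Theorem 2).

(iii) One strategy competes with a whole countable family, without knowing $H$. It is asymptotically optimal in expectation for every stationary platform and predictor, in discrete time with a finite alphabet (Theorem 3 and Corollary 1). We make no claim on its running time.

(iv) In discrete time, a polynomial-time strategy competes with all ways of assigning trust levels to $d$ streams of checkpoint requests (Theorem 4).

(v) For any law of the time to failure, with mean $\mu$, a predictor that carries $I$ nats of information saves at most $\sqrt{C\mu I}$ per fault. For the Exponential law, we compute the smallest wasted time achievable with $I$ nats, to within $C$ (Theorems 5 and 6).

To put (i) in perspective, Young's formula wastes about $\sqrt{2CHn}$ on a trace with $n$ faults. Our regret is a fraction $\sqrt{\ln K/(2n)}$ of that amount, whatever $\mu$ and $C$. With 100 candidates and 1,000 faults, this fraction is below 5%.

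Section 2 sets up the model. Section 3 combines finitely many strategies, and Section 4 deals with larger families. Section 5 bounds the value of a predictor. We discuss related work in Section 6 and conclude in Section 7.

## 2 Framework

### 2.1 Checkpointing strategies

The platform alternates between *runs*, during which the job executes, and intervals of downtime and recovery. Further faults may prolong these intervals. Each run ends with a fault, except the last one, which ends when we stop observing. The runs have lengths $\tau_1,\dots,\tau_n$, and their sum is the *uptime*. Within a run, dates are measured from its beginning.

A checkpoint *at date $t$* occupies the interval $[t-C,t]$. It must be decided at date $t-C$, and only a fault can interrupt it. In a run of length $\tau$, it succeeds if and only if $t\le\tau$.

### 2.2 Fault predictors

Predictors emit arbitrary signals at arbitrary times, such as dates, windows or scores. A *trace* consists of the runs and of all the signals. It does not depend on the scheduler's actions or random choices. Except in Sections 4.2 and 5, the trace is an arbitrary fixed object, and the guarantees are expectations over the scheduler's random choices only.

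A *strategy* decides on checkpoints from the part of the trace seen so far. A scheduler can therefore simulate other strategies without executing their checkpoints. A randomized candidate is handled by fixing its random choices.

### 2.3 Loss and waste

Consider a run of length $\tau$. Let $N(t)$ be the number of checkpoints with dates in $(0,t]$. The *rollback* $a$ is the time from the last successful checkpoint to $\tau$, with $a=\tau$ if there is none. The work saved is $\tau-a-CN(\tau)$, so the time lost is exactly
$$CN(\tau)+a. \tag{1}$$

We write $\mathrm{Loss}$ for the sum of (1) over all runs. The *waste* is obtained by adding downtimes and recoveries, which are the same for all strategies, and dividing by the elapsed time. The *regret* against $K$ strategies is $\mathbb E[\mathrm{Loss}]-\min_k\mathrm{Loss}_k$.

### 2.4 Fractional checkpoints

A *profile* is a nondecreasing, right-continuous function $X$ with $X(0)=0$, such that $X(t)$ is known at date $\max(t-C,0)$. For a run of length $\tau$ and $0\le u\le\tau$, we set
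$$\Delta X(u)=X(\tau)-X(\tau-u),\qquad 
\ell(X,\tau)=CX(\tau)+\int_0^\tau\bigl(1-\Delta X(u)\bigr)^+du .$$
The quantity $\ell$ is convex in $X$, and it equals (1) when $X=N$. A *fractional strategy* produces one profile per run, and its loss is the sum of the values of $\ell$. Ordinary strategies are a special case. Conversely, fractional strategies can be executed at no extra cost.

**Lemma 1.** *For every profile $X$, there is a randomized strategy whose expected loss in a run of any length $\tau$ is at most $\ell(X,\tau)$.*

*Proof.* Draw $U$ uniformly in $[0,1)$, and request a checkpoint at each jump of $N(t)=\lfloor X(t)+U\rfloor$, with multiplicity. Then $\mathbb E N(\tau)=X(\tau)$ and $\mathbb P(\Delta N(u)=0)=(1-\Delta X(u))^+$. Hence $\mathbb E\,\ell(N,\tau)=\ell(X,\tau)$.

Requests may overlap. We scan them in order, and keep a request only if its date is at least $C$ after the last kept one (or after date $0$, for the first). The kept requests are known in time and do not overlap. If the last request of $(0,\tau]$ is kept, the rollback is unchanged. Otherwise it grows by less than $C$, and at least one checkpoint has been removed. In both cases, (1) does not increase. ∎

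We also use three standard inequalities [4]. Let $Z$ take values in $[0,z]$, and let $\eta>0$. The lemmas of Hoeffding and Bernstein state that
$$-\tfrac1\eta\ln\mathbb E e^{-\eta Z}\ \ge\ \mathbb EZ-\frac{\eta z^2}{8}, \tag{2}$$
$$-\tfrac1\eta\ln\mathbb E e^{-\eta Z}\ \ge\ \mathbb EZ-\frac{\eta\operatorname{Var}Z}{2(1-\eta z/3)}\qquad\text{if }\eta z<3. \tag{3}$$
For probability measures $P,Q$ and a function $f\ge0$, the Donsker–Varadhan inequality states that
$$-\ln\mathbb E_Q e^{-f}\ \le\ \mathbb E_Pf+\mathrm{KL}(P\,\|\,Q). \tag{4}$$

## 3 Combining strategies

We are given fractional strategies indexed by $k$, a probability measure $w_1$ on the indices, and a parameter $\eta>0$. Infinite families are assumed to be measurable in $k$. In run $i$, the strategy MIX proceeds as follows.

1. It forms the probability measure $w=w_i$, by multiplying $w_1$ by $\exp(-\eta\times\text{loss of }k\text{ in earlier runs})$ and normalizing.
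2. It simulates the profiles $X_k$ of the candidates, and computes
$$M(t)=-\frac1{\eta C}\ln\int e^{-\eta CX_k(t)}\,w(dk).$$
3. It executes the profile $X=M+B$ with Lemma 1, where $B(t)=\eta t/4$.

The function $M$ is a profile, and it follows the candidates that have cost little so far. We call $B$ the *reserve*. Its role is easy to explain. When the candidates disagree on rollbacks of size $\rho$, averaging them loses up to $\eta\rho^2/8$, and $\rho$ is unbounded. The reserve shortens the expected rollback by exactly that amount, and its price depends only on the elapsed time.

### 3.1 Computing the loss

Fix a run of length $\tau$. We compare MIX with
$$\Lambda=-\frac1\eta\ln\int e^{-\eta\,\ell(X_k,\tau)}\,w(dk).$$
Let $a_k=\int_0^\tau(1-\Delta X_k(u))^+du$ be the rollback of candidate $k$. Let $\pi$ be the probability measure proportional to $e^{-\eta CX_k(\tau)}w(dk)$. Then
$$\Lambda=CM(\tau)-\tfrac1\eta\ln\mathbb E_\pi e^{-\eta a_k}. \tag{5}$$
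By definition of $M$, we have $e^{\eta C\Delta M(u)}=\mathbb E_\pi e^{\eta C\Delta X_k(u)}$. Jensen's inequality gives
$$\Delta M(u)\ \ge\ \mathbb E_\pi\Delta X_k(u). \tag{6}$$
Finally, for any reserve $B$, let $\rho=\sup\{u\in[0,\tau]:\Delta X(u)<1\}$. Since $\Delta X$ is nondecreasing,
$$\ell(X,\tau)=CM(\tau)+CB(\tau)+\int_0^\rho(1-\Delta M)\,du-\int_0^\rho\Delta B\,du. \tag{7}$$

**Lemma 2.** *With $B(t)=\eta t/4$, we have $\ell(X,\tau)\le\Lambda+\eta C\tau/4$.*

*Proof.* Let $Z_k=\int_0^\rho(1-\Delta X_k)^+du$, so that $0\le Z_k\le\min(\rho,a_k)$. By (6), the first integral of (7) is at most $\mathbb E_\pi Z_k$. The second one equals $\eta\rho^2/8$. By (2), their difference is at most
$$-\tfrac1\eta\ln\mathbb E_\pi e^{-\eta Z_k}\ \le\ -\tfrac1\eta\ln\mathbb E_\pi e^{-\eta a_k}.$$
We conclude with (5). ∎

### 3.2 A smaller reserve

A uniform reserve spends checkpoints at dates where no candidate wants one. We can halve it by releasing it along with the checkpoints of the candidates. Define
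$$\Phi(x)=\begin{cases}x(1-x)/2&\text{if }0\le x\le1/2,\\ 1/8&\text{if }x\ge1/2,\end{cases}
\qquad B(t)=\lambda\int_0^t\Phi\bigl(M(t)-M(z)\bigr)\,dz, \tag{8}$$
where $\lambda>0$. This is a profile, and $B(t)\le\lambda t/8$.

**Lemma 3.** *Assume that the candidates are ordinary strategies and that $a_k\le L$ for all $k$. With the reserve (8) and $\frac1\eta=\frac1\lambda+\frac L3$, we have $\ell(X,\tau)\le\Lambda+\lambda C\tau/8$.*

*Proof.* Write $F=\Delta M$. This function is nondecreasing and left-continuous, with $F(0)=0$ and $F(\rho)\le1$. Let $Z$ be a random variable in $[0,\rho]$ with $\mathbb P(Z<u)=F(u)$ for $u\le\rho$. The first integral of (7) equals $\mathbb EZ$.

For $u\le\tau$, the inequality $a_k<u$ means that candidate $k$ has a checkpoint in $(\tau-u,\tau]$. Thus (6) gives $F(u)\ge\pi(a_k<u)$. This has two consequences. First, $Z$ is stochastically smaller than $a_k$ under $\pi$. Second, $F(u)\ge1$ whenever $L<u\le\tau$, so $\rho\le L$.

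We now bound the second integral of (7). The substitution $z=\tau-v$ in (8) gives
$$\Delta B(u)=\lambda\int_0^\tau\kappa(u,v)\,dv,\qquad 
\kappa(u,v)=\Phi(F(v))-\Phi\bigl((F(v)-F(u))^+\bigr)\ge0 .$$
Let $u\le v\le\rho$, and put $x=F(u)\le y=F(v)$. Then
$$\kappa(u,v)+\kappa(v,u)=\Phi(y)-\Phi(y-x)+\Phi(x)\ \ge\ x(1-y).$$
Indeed, equality holds when $\Phi$ is replaced by $\Phi_0(s)=s(1-s)/2$, and $\Phi-\Phi_0$ is nonnegative and nondecreasing. Moreover, $x(1-y)$ is the covariance of the indicators of $Z\ge u$ and $Z\ge v$. Therefore
$$\int_0^\rho\Delta B\,du\ \ge\ \lambda\iint_{0\le u\le v\le\rho}F(u)\bigl(1-F(v)\bigr)\,du\,dv=\frac\lambda2\operatorname{Var}Z .$$

Since $\lambda=\eta/(1-\eta L/3)$, inequality (3) with $z=L$ yields
$$\mathbb EZ-\tfrac\lambda2\operatorname{Var}Z\ \le\ -\tfrac1\eta\ln\mathbb Ee^{-\eta Z}\ \le\ -\tfrac1\eta\ln\mathbb E_\pi e^{-\eta a_k}.$$
We conclude with (5) and (7). ∎

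### 3.3 Regret minimization

By the choice of $w_i$, the values of $\Lambda$ telescope over the runs. Their sum is $-\frac1\eta\ln\int e^{-\eta\,\mathrm{Loss}_k}w_1(dk)$. On a trace of uptime at most $H$, Lemma 2 thus bounds the loss of MIX, seen as a fractional strategy, by
$$-\frac1\eta\ln\int e^{-\eta\,\mathrm{Loss}_k}\,w_1(dk)+\frac{\eta CH}4 . \tag{9}$$
By Lemma 1, the same bound holds for the expected loss of its execution.

**Theorem 1.** *Let $K\ge2$ strategies and a bound $H$ be given.*

*(a) There is a randomized strategy whose regret is at most $\sqrt{CH\ln K}$ on every trace of uptime at most $H$.*

*(b) Given also $L$, there is a randomized strategy whose regret is at most*
$$\sqrt{\frac{CH\ln K}2}+\frac{L\ln K}3$$
*on every such trace where all the rollbacks of the $K$ strategies are at most $L$.*

*Proof.* Take $w_1$ uniform. The first term of (9) is then at most $\min_k\mathrm{Loss}_k+\ln K/\eta$. For (a), choose $\eta=2\sqrt{\ln K/(CH)}$. For (b), use Lemma 3 instead of Lemma 2. The regret is at most
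$$\frac{\ln K}\lambda+\frac{L\ln K}3+\frac{\lambda CH}8,$$
and we choose $\lambda=\sqrt{8\ln K/(CH)}$. ∎

The condition in (b) holds when no run is longer than $L$, or when each candidate checkpoints at least every $L$ time units.

### 3.4 Optimality of the bound

Let $g_K$ be the expected maximum of $K$ independent standard normal variables. Recall that $g_K>0$ for $K\ge2$ and that $g_K\sim\sqrt{2\ln K}$ [5].

**Theorem 2.** *Fix $K\ge2$ and $L>2C$. Consider $K$ exact-date predictors, and the $K$ strategies that checkpoint at the dates announced by one of them. For every randomized scheduler, there is a trace of uptime at most $H$, with all runs of length at most $L$, on which the regret is at least*
$$(1-o(1))\,\frac{g_K}2\sqrt{\Bigl(1-\frac{2C}L\Bigr)CH}.$$
*The term $o(1)$ tends to $0$ as $H\to\infty$ and does not depend on the scheduler.*

*Proof.* Let $P=L-C$ and $n=\lfloor H/L\rfloor$. We draw a random trace of $n$ independent runs. Each has length $P$ with probability $C/P$, and length $P+C$ otherwise. At the start of each run, each predictor announces one of these two dates by tossing an independent fair coin.

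No scheduler saves more than $P-C$ per run in expectation. To see this, fix the dates that it would use in the absence of a fault. They are independent of the length of the run, and at most one of them lies in $(P,P+C]$. If there is a date in $(0,P]$, let $u$ be the last one. The work saved is then at most $(u-C)+(P-u)=P-C$. If there is none, the expected work saved is at most $(1-C/P)P=P-C$.

A single checkpoint at date $P$ saves exactly $P-C$. In run $i$, a single checkpoint at date $P+C$ saves $P-C+G_i$. Here $G_i=-(P-C)$ with probability $C/P$, and $G_i=C$ otherwise. So $G_i$ has mean $0$ and variance $\sigma^2=C(P-C)=C(L-2C)$.

Let $s_{ik}=1$ if predictor $k$ announces $P+C$ in run $i$, and $s_{ik}=-1$ otherwise. Averaged over the trace, the regret is at least
$$\mathbb E\max_k\sum_{i=1}^n\frac{1+s_{ik}}2G_i=\frac12\,\mathbb E\max_k\sum_{i=1}^ns_{ik}G_i .$$
The vectors $(s_{ik}G_i)_{k\le K}$ are independent, identically distributed and centered, with covariance matrix $\sigma^2\mathrm{Id}$. We apply the central limit theorem. The normalized sums have bounded second moments, so the expectation of their maximum converges too. The right-hand side is thus $(1+o(1))\frac12g_K\sigma\sqrt n$. Some trace is at least as bad as the average. ∎

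For large $K$ and $L/C$, this lower bound approaches $\sqrt{CH\ln K/2}$. The leading term of Theorem 1(b) is therefore optimal, and Theorem 1(a) is asymptotically within a factor $\sqrt2$ of optimal.

## 4 Large families of strategies

### 4.1 Countable families

We now remove the need to know $H$ and to bound the number of candidates.

**Theorem 3.** *There is an absolute constant $c$ with the following property. For any sequence $S_1,S_2,\dots$ of fractional strategies, there is a randomized strategy such that, for every $k$ and every trace of uptime $H\ge C$,*
$$\mathbb E[\mathrm{Loss}]\le\mathrm{Loss}_k+c\sqrt{CH\ln(k+1)} .$$

*Proof.* Cut the uptime into consecutive epochs of lengths $H_j=2^jC$, for $j\ge0$. Add a unit jump to each candidate at the end of each epoch. This raises its loss by at most $C$ per epoch.

If a profile jumps by at least one at date $s$, then
$$\ell(X,\tau)=\ell(X,s)+\ell\bigl(X(s+\cdot)-X(s),\,\tau-s\bigr).$$
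If all candidates have such a jump, so does MIX. We may therefore split the runs at the ends of the epochs, and restart from fresh weights in each epoch.

In epoch $j$ and for each $m\ge1$, let $A_m$ be the fractional strategy MIX applied to $S_1,\dots,S_{2^m}$, tuned as in Theorem 1(a) for uptime $H_j$. Apply MIX once more to $A_1,A_2,\dots$, with weights $1/(m(m+1))$ and $\eta=2/\sqrt{CH_j}$. Take $m=\lceil\log_2(k+1)\rceil$ and use (9) twice. The excess over $S_k$ in this epoch is at most
$$\sqrt{CH_j}\,\Bigl(\sqrt{m\ln2}+\tfrac12\ln\bigl(m(m+1)\bigr)+\tfrac12\Bigr)=O\Bigl(\sqrt{CH_j\ln(k+1)}\Bigr).$$

The last epoch has $H_j\le H+C\le2H$, and these bounds grow geometrically with $j$. The added jumps cost $O(C\ln(2H/C))=O(\sqrt{CH})$ in total. Lemma 1 completes the proof. ∎

### 4.2 Stationary platforms

In this subsection, $C$ and the endpoints of the runs are integers. At each integer time, the scheduler reads a symbol from a finite alphabet. The symbol tells whether a run is in progress, begins or ends, and it contains the output of the predictors. We assume that the symbols form a stationary process, with arbitrary correlations. Let $\mathrm{Loss}(t)$ be the loss up to time $t$.

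**Corollary 1.** *There is a strategy, depending only on $C$ and on the alphabet, such that for every stationary process and every strategy $S$, even one designed for that process,*
$$\limsup_{t\to\infty}\frac{\mathbb E[\mathrm{Loss}(t)]-\mathbb E[\mathrm{Loss}_S(t)]}t\le0 .$$

*Proof.* Rounding checkpoint dates up to integers never hurts, so we assume that $S$ uses integer dates. A request for time $t$ is *valid* if $[t-C,t]$ lies within one run.

A *table* decides whether to request time $t$ from $t\bmod\beta$ and from the last $m$ symbols read by time $t-C$, for some integers $\beta$ and $m$. Its valid requests define a fractional strategy. There are countably many tables, and we apply Theorem 3 to all of them.

Fix $\beta$ and cut time into blocks of length $\beta$. The *cost* of a block has two parts: $C$ for each valid request in the block, and, for each run that ends in the block, the portion of its rollback that lies within the block. This cost is bounded. It depends only on the symbols and on the requests for that block.

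Extend the process to negative times. Let $V$ be the infimum of the expected cost of a block, when the request for time $t$ may depend on all the symbols up to time $t-C$. The loss of $S$ is at least the sum of its block costs. By stationarity,
$$\mathbb E[\mathrm{Loss}_S(t)]\ge Vt/\beta-O(1).$$

Conversely, take a rule whose expected block cost is at most $V+1/2$. Each of its $\beta$ decisions is an event, which can be approximated in probability by an event that depends on finitely many of the same symbols. Hence some table has expected block cost at most $V+1$.

Add to this table a request at the end of each block. If the request is valid, it costs at most $C$ and no rollback crosses that boundary. If it is not, the run in progress, if any, began less than $C$ earlier. Less than $C$ units of its rollback then precede the boundary. The expected loss of the new table is therefore at most $(V+1+C)t/\beta+O(1)$.

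Theorem 3 adds $O(\sqrt t)$. The upper limit is thus at most $(1+C)/\beta$, and $\beta$ is arbitrary. ∎

### 4.3 Many predictors in polynomial time

MIX simulates every candidate, which is too slow for families of exponential size. Convexity helps in a natural case. Let $C$ and the run lengths be positive integers, with $C\le H$. A *stream* is a profile that counts requests at integer dates, with at most one request per date. Given streams $N_1,\dots,N_d$ and *trust levels* $\theta\in[0,1]^d$, let $\mathrm{Loss}_\theta$ be the loss of the fractional strategy $\sum_j\theta_jN_j$. This strategy pays for all its requests, even when they overlap.

**Theorem 4.** *In this setting, given $H$, there is a randomized strategy with running time polynomial in $d$ and $H$ such that, on every trace of uptime at most $H$,*
$$\mathbb E[\mathrm{Loss}]\le\min_{\theta\in[0,1]^d}\mathrm{Loss}_\theta+\sqrt{CHd\ln(2dH)}+2C .$$

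*Proof.* We use MIX with the uniform measure on the cube. The function $\theta\mapsto\mathrm{Loss}_\theta$ is convex, with values in $[0,2dCH]$. Let $\theta^*$ minimize it, and let $\gamma=1/(2dH)$. The set $(1-\gamma)\theta^*+\gamma[0,1]^d$ has volume $\gamma^d$, and the loss is at most $\mathrm{Loss}_{\theta^*}+C$ on it. With $\eta=2\sqrt{d\ln(2dH)/(CH)}$, the bound (9) is at most
$$\mathrm{Loss}_{\theta^*}+C+\sqrt{CHd\ln(2dH)}.$$

It remains to compute $M$, which changes only at integer dates. Each value is obtained from two integrals of the form $\int_{[0,1]^d}e^{-f}$. The function $f$ is convex, can be evaluated in polynomial time, and has a Lipschitz constant polynomial in $d$ and $H$. Such an integral can be approximated within a factor $1+\varepsilon$, with probability $1-\varepsilon$, in time polynomial in $d$, $1/\varepsilon$ and the Lipschitz constant [6, 7].

We can thus obtain all the required values of $M$ within $\delta=1/(6H)$, with total failure probability at most $1/(2H)$. In each run, we replace the estimates by their running maximum, started at $0$. This gives a profile within $\delta$ of $M$. The loss of a run changes by at most $(C+2\tau)\delta$, and the total by at most $3CH\delta=C/2$. If the estimation fails, the actual loss is still at most $H$, which adds at most $1/2\le C/2$ in expectation. ∎

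As an example, take a stream that requests every date, with trust $1/T$, and a stream of exact-date predictions made at least $C$ in advance, with trust $1$. A predicted fault causes no rollback, and any other end of a run contributes at most $T/2$. Suppose that the uptime is $H$, and count the end of the trace as an unpredicted fault. With $\mu=H/n$, $r$ and $p$ measured on the trace, we get
$$\frac{\mathrm{Loss}_\theta}H\le\frac CT+\frac1\mu\Bigl[(1-r)\frac T2+\frac rpC\Bigr].$$
This is the waste formula of [3] for $q=1$, without downtime and recovery. Up to the regret, Theorem 4 achieves it for the best $T\ge1$, on every trace, without knowing $\mu$, $r$ or $p$. With one stream per predictor and per offset in a prediction window, it also learns where to checkpoint inside the windows.

## 5 The value of a predictor

We turn to the second question of the introduction. We consider one run, whose length $\tau$ is random with finite mean $\mu>0$. A predictor is a random variable $Y$, with values in a standard Borel space, which is handed to the scheduler when the run begins. Let $W(Y)$ be the infimum of the expected loss with this predictor, and $W_0$ the infimum without it. Mutual information and entropy are measured in nats.

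This model also bounds the gain of predictors that emit signals at integer dates during the run. Draw their whole sequence $Y$ of signals first, each from its law given the earlier signals and given survival. Then draw $\tau$ with the conditional hazards. The observed process keeps its law, and knowing $Y$ in advance can only help. In that case, $I(Y;\tau)$ is the decrease in cross-entropy that the signals bring to the best forecaster of the fault date.

### 5.1 Arbitrary fault laws

**Theorem 5.** *For every joint law of $\tau$ and $Y$, we have $W_0-W(Y)\le\sqrt{C\mu\,I(Y;\tau)}$.*

*Proof.* Let $N_y$ be the schedule used when $Y=y$. Apply Lemma 2 to the family $(N_y)$, with $w$ the law of $Y$. The resulting profile does not use the predictor. For each $\tau$, apply (4) to $f(y)=\eta\,\ell(N_y,\tau)$, with $Q=w$ and $P$ the law of $Y$ given $\tau$. Averaging over $\tau$ and using Lemma 1, we get
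$$W_0\le\mathbb E\,\ell(N_Y,\tau)+\frac{I(Y;\tau)}\eta+\frac{\eta C\mu}4 .$$
It remains to take the infimum over $\eta$ and over the schedules. ∎

### 5.2 The tradeoff for Exponential faults

For $\theta>0$, consider the density on $[0,1]$ proportional to $e^{-\theta x}$. Its mean $\alpha$ and its differential entropy $-b$ are given by
$$\alpha=\frac1\theta-\frac1{e^\theta-1},\qquad b=-\theta\alpha-\ln\frac{1-e^{-\theta}}\theta . \tag{10}$$
As $\theta$ grows, $b$ increases from $0$ to $\infty$, and $\alpha$ decreases from $1/2$ to $0$. This defines a continuous decreasing function $\alpha(b)$, with $\alpha(0)=1/2$.

**Theorem 6.** *(a) For any fault law, assume that $\tau$ has a conditional density given $Y$, with finite conditional differential entropy $h(\tau\mid Y)$. Let $b=\ln(e\mu)-h(\tau\mid Y)$. Then*
$$W(Y)\ge2\sqrt{\alpha(b)\,C\mu}-C.$$

*(b) If $\tau$ is Exponential, then for every $b\ge0$,*
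$$\Bigl|\inf_{Y:\ I(Y;\tau)\le b}W(Y)-2\sqrt{\alpha(b)\,C\mu}\Bigr|\le C .$$

*Proof.* (a) Let $f(t\mid y)$ and $S(t\mid y)$ be the conditional density and survival function of $\tau$. We compare the law $P$ of $(Y,\tau)$ with the probability measure
$$Q(dy,dt)=P_Y(dy)\,S(t\mid y)\,dt/\mu,$$
which describes a typical instant of uptime. Since $S(\tau\mid Y)$ is uniform on $[0,1]$,
$$\mathrm{KL}(P\,\|\,Q)=\mathbb E\ln\frac{\mu f(\tau\mid Y)}{S(\tau\mid Y)}=\ln\mu-h(\tau\mid Y)+1=b.$$

Fix a schedule of finite expected loss, with dates $t_1(Y)<t_2(Y)<\cdots$, and put $t_0=0$. Let $T=\mu/(1+\mathbb EN(\tau))$. Let $a(y,t)$ be the time from the last $t_j\le t$ to $t$. Under $Q$, the density of $a$ at any point $u\ge0$ is at most
$$\frac1\mu\,\mathbb E\sum_{j\ge0}S(t_j+u\mid Y)\ \le\ \frac1\mu\,\mathbb E\sum_{j\ge0}S(t_j\mid Y)=\frac1T .$$
Hence $\mathbb E_Qe^{-\theta a/T}\le\int_0^1e^{-\theta x}dx$ for every $\theta>0$. Inequality (4) then gives
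$$-\ln\frac{1-e^{-\theta}}\theta\ \le\ \frac\theta T\,\mathbb E_Pa+b .$$
Choose $\theta$ as in (10), or let $\theta\to0$ if $b=0$. We obtain $\mathbb E_Pa\ge\alpha(b)T$. By (1), the expected loss is at least
$$C(\mu/T-1)+\alpha(b)T\ \ge\ 2\sqrt{\alpha(b)\,C\mu}-C.$$

(b) The Exponential law has entropy $\ln(e\mu)$, so the parameter of (a) equals $I(Y;\tau)$. As $\alpha$ is decreasing, this proves the lower bound.

For the upper bound, let $T=\sqrt{C\mu/\alpha(b)}$. Let $V$ be independent of $\tau$, with the density that defines (10), or uniform on $[0,1]$ if $b=0$. Set $Y=(\tau-TV)\bmod T$. Then $h(Y)\le\ln T$ and $h(Y\mid\tau)=\ln T-b$, so $I(Y;\tau)\le b$.

Request checkpoints at the dates $Y+jT$, for $j\ge0$, and discard overlaps as in Lemma 1. Before discarding, there are at most $\tau/T+1$ requests and the rollback is at most $TV$. The expected loss is thus at most
$$C\mu/T+C+\alpha(b)T=2\sqrt{\alpha(b)\,C\mu}+C. \qquad∎$$

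For $b=0$, we retrieve Young's value $\sqrt{2C\mu}$. Halving it, to first order, requires $\alpha(b)=1/8$, or about $1.08$ nats per fault.

### 5.3 Recall and precision

Repeat the last construction with $V$ uniform on $[0,e^{-b}]$ and $T=\sqrt{2C\mu e^{b}}$. The predictor now announces one window of length $Te^{-b}$ in every period. Its recall is $1$, and for fixed $b$ and $C\ll\mu$, almost all its windows are false alarms. It carries at most $b$ nats, and its expected loss is at most $\sqrt{2C\mu}\,e^{-b/2}+C$.

A nonnegative variable of mean $\alpha$ has entropy at most $1+\ln\alpha$, so $\alpha(b)\ge e^{-b-1}$. For Exponential faults and to first order, this crude predictor is therefore within a factor $\sqrt{e/2}<1.17$ of every predictor that carries at most $b$ nats. This supports the observation of [3], made by simulation, that recall matters more than precision.

## 6 Related work

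The analysis of [3] was refined by its authors in two directions: trust that depends on the position in the period [8], and prediction windows [9]. Both papers use first-order models with known parameters. Bougeret et al. [10] solve the Exponential case without prediction, and use dynamic programming for other known laws. Oliner, Rudolph and Sahoo [11] compare online checkpointing with an offline optimum through competitive ratios. General methods for correlated inputs, such as [12, 13], require a conditional simulator of the process. The strategies of Sections 3 and 4 need neither a model nor a simulator of the faults.

Exponential weights, the telescoping of $\Lambda$ and the doubling trick are classical [5]. Matching $\Lambda$ with an action that is not an average of the candidates is the idea of Vovk's aggregating algorithm [14]. The proof of Theorem 2 follows the random-experts argument of Cesa-Bianchi et al. [15]. Our sharp rate coincides with theirs for $H/C$ rounds with losses in $[0,C]$, although one fault can cost far more than $C$. Blum and Burch [16] and Anand et al. [17] combine online algorithms in settings where a request is seen before it is served, whereas a fault strikes before the scheduler can react. The rounding in Lemma 1 is Madow's systematic sampling [18], which is also used for online covering problems [19].

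Corollary 1 follows the pattern of universal schemes for stationary sources and for losses with memory [20, 21]. The volume argument and the use of log-concave integration in Theorem 4 come from universal portfolios [22, 23]. Theorem 5 is an analogue of the bound of Barron and Cover on the financial value of information [24], and it uses (4) as in [25]. Theorem 6 is a rate-distortion result. Other distortion measures for Poisson processes have been studied, for instance covering by windows [26].

To our knowledge, the reserves of Lemmas 2 and 3 are new. So are the resulting regret bounds for checkpointing and the limits of Section 5.

## 7 Conclusion

We have analyzed checkpointing with arbitrary predictors, for a fixed checkpoint duration and for traces that do not react to the scheduler. The analysis uses no first-order approximation. Three findings stand out:

- Not knowing which of $K$ strategies is best costs at most $\sqrt{CH\ln K}$ in expectation. With bounded rollbacks, the asymptotic worst-case price is exactly $\sqrt{CH\ln K/2}$.
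- On stationary platforms with finitely many signals, one strategy attains the optimal long-run expected waste without being told the fault law, the recall or the precision.
- The gain of a predictor is limited by its information content. For Exponential faults, the best loss per fault with $b$ nats is $2\sqrt{\alpha(b)C\mu}$, to within $C$.

Several questions remain open. Without a bound on the rollbacks, we only know that the best asymptotic constant in front of $\sqrt{CH\ln K}$ lies between $1/\sqrt2$ and $1$. The strategy of Corollary 1 has no efficiency guarantee and no convergence rate that is uniform over platforms. Finally, we have not covered preventive migration, where the scheduler's actions change the faults seen by the job.
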